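\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\mc}{\mathsf{MC}}
\newcommand{\csp}{\mathsf{CSP}}
\newcommand{\sol}{\mathsf{Sol}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\gen}[1]{\langle #1\rangle}

\title{The Tractability Frontier of Finitely Generated\\ Polarized Monadic NP Query Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study model checking for monadic NP, whose sentences ask for a coloring of a finite structure that satisfies a first-order kernel. We call a kernel \emph{polarized} if it is equality-free, each input relation occurs in it with a single sign, and each quantifier ranges over a unary input predicate reserved for quantifiers of its kind. The connectives and the quantifier alternation are otherwise arbitrary. Our main theorem concerns any finite set $\Psi$ of polarized kernels: model checking for conjunctions of renamed copies of these kernels is in polynomial time if $\Psi$ has a cyclic polymorphism, and is NP-complete otherwise. For universal kernels this is the dichotomy theorem of Bulatov and Zhuk, which we use. We deduce a dichotomy, with a decidable criterion, for all sets generated under replacement and conjunction by finitely many equality-free kernels with relativized quantifiers. If $\mathrm{P}\neq\mathrm{UP}\neq\mathrm{NP}$, then none of the three conditions defining polarized kernels can be omitted.
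\end{abstract}

\section{Introduction}

The model checking problem of a logic asks whether a given sentence is true on a given finite structure. For most logics of interest the problem is intractable, and one would like to know exactly which sets of sentences escape this. The first complete answers concerned fragments with few connectives and quantifiers, such as conjunctive queries~\cite{Grohe}. Chen~\cite{Chen} showed that all connectives and quantifiers of first-order logic can be admitted, provided that the sets being classified have suitable closure properties. One of these is closure under \emph{replacement} of relation symbols. He determined the fixed-parameter tractable sets among the resulting \emph{graph-like} sets of bounded arity, and proposed the first-order case as a foundation for the study of richer logics.

This article takes up that proposal for \emph{monadic NP}, the existential fragment of monadic second-order logic. A sentence of this logic asserts that the input structure has a coloring satisfying a first-order sentence, called the \emph{kernel}. A single sentence can define an NP-complete problem, so the first frontier to locate is the one between polynomial time and NP-completeness.

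Much is known when the kernel is universal. Each constraint satisfaction problem (CSP) on a finite domain is defined by such a sentence, and Bulatov~\cite{Bulatov} and Zhuk~\cite{Zhuk} proved that each of these problems is in P or NP-complete. By work of Feder and Vardi~\cite{FV} and Kun~\cite{Kun}, the dichotomy extends to MMSNP, where the kernel is universal, monotone in the input relations, and free of inequalities. Later extensions of MMSNP have retained the universal kernel~\cite{BKS,BM}. For kernels with alternation, the quantifier prefix classes over graphs have been classified~\cite{GKS,Tantau}. That classification is much coarser: for example, it places $2$-colorability and $3$-colorability in the same class. We ask whether the classification of CSPs, at its full resolution, persists when the kernel may have arbitrary quantifiers and connectives.

\medskip
{\bf Our approach.}
A CSP is specified by finitely many kinds of constraint, and an instance is a conjunction of constraints of these kinds. We let first-order kernels play the role of the kinds of constraint. Given a finite set $\Psi$ of kernels, let $\gen{\Psi}$ contain all conjunctions of copies of them, where a copy is obtained by renaming the input symbols. The conjuncts speak about one common coloring. We study model checking on $\gen{\Psi}$, with the sentence as part of the input.

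We require the members of $\Psi$ to be \emph{polarized} (Definition~\ref{def:polarized}). This means that equality is absent, that each input relation occurs with only one sign, and that each quantifier is relativized to a unary input predicate which serves only as a range, and only for quantifiers of that kind. The first two conditions correspond to those of Feder and Vardi. The third takes the place of their restriction to universal quantification.

Our principal result (Theorem~\ref{thm:main}) is that model checking on $\gen{\Psi}$ is in P when $\Psi$ has a cyclic polymorphism, and is NP-complete otherwise. So the algebraic criterion that governs CSPs remains exact at every level of quantifier alternation. To our knowledge, this is the first extension of the CSP dichotomy to kernels with unrestricted alternation.

Replacement closure provides the monotonicity and the separation of ranges at no cost, since it allows every occurrence of an input symbol to be made distinct. We thus classify all sets that are generated, under replacement and conjunction, by finitely many equality-free kernels with relativized quantifiers. For these sets the criterion is decidable (Corollary~\ref{cor:replacement}). We also obtain a dichotomy for individual polarized sentences that are evaluated componentwise and that let the input equate colors (Corollary~\ref{cor:single}). Finally, we show that if any one of the three defining conditions is dropped, then the dichotomy fails, assuming $\mathrm{P}\neq\mathrm{UP}\neq\mathrm{NP}$ (Theorem~\ref{thm:sharp}).

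Our results complement those of~\cite{Chen} and do not contain them. The degree of our polynomial depends on $\Psi$, and we do not classify fixed-parameter tractability for infinitely generated sets. Nor do we classify every individual polarized sentence; Section~\ref{sect:discussion} describes the obstacles.

\medskip
{\bf Succinct constraints.}
The difficulty lies on the algorithmic side. A kernel together with a structure describes a constraint of unbounded arity, which may have exponentially many tuples. Such constraints are outside the scope of the CSP dichotomy theorem. Tractable cases are known for particular succinct formats, such as disjunctions~\cite{CJJK} and decision diagrams~\cite{CG}. In general, however, a polymorphism gives no algorithm: a constraint with at most one tuple is preserved by every idempotent operation, yet that tuple can be hard to find. One also cannot simply split a kernel into subformulas, since these need not inherit its polymorphisms (Example~\ref{ex:cancel}).

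We resolve this with a product of colored structures in which the universal ranges are multiplied and the existential ranges are added. An idempotent cyclic polymorphism forces the models of a polarized kernel to be closed under this product. We then describe a winning strategy for the kernel by a locally checkable certificate whose entries are sets of logical types. The product induces a cyclic operation on the entries that respects all of the local checks. Finding a coloring together with a certificate is therefore a tractable CSP over a fixed finite domain.

Several ingredients have precedents. Separating the ranges of variables follows the multi-sorted methods of~\cite{Chen,CM}. Our types are a variant of the usual Hintikka types, and set-valued variables appear in the power structure of Feder and Vardi~\cite{FV}. Lemma~\ref{lem:recolor} is a form of absorption in the sense of Barto and Kozik~\cite{BK}.

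\section{Preliminaries}

\subsection{Monadic NP}

Signatures are finite and relational, with symbols of positive arity. Structures are finite and nonempty, and their relations are given as lists of tuples. The universe of $\A$ is denoted by $A$.

Fix a finite nonempty set $D$ of \emph{colors}. A \emph{kernel} is a first-order sentence in negation normal form whose atoms are \emph{input atoms} $R(v_1,\ldots,v_k)$, equalities $v=w$, and \emph{color atoms} $c(v)=d$ with $d\in D$. A coloring $c:A\to D$ is a \emph{solution} of a kernel $\psi$ on $\A$ if $(\A,c)\models\psi$. We write $\sol_\psi(\A)\subseteq D^A$ for the set of solutions. For a set $\Phi$ of kernels, $\mc[\Phi]$ is the problem of deciding, given $\psi\in\Phi$ and $\A$, whether $\sol_\psi(\A)\neq\emptyset$. When $D=\{0,1\}^r$, this is model checking for the sentences $\exists X_1\cdots\exists X_r\,\psi$.

When $U$ is a unary input symbol, we write $\forall v{\in}U\,\theta$ for $\forall v(\neg U(v)\vee\theta)$, and $\exists v{\in}U\,\theta$ for $\exists v(U(v)\wedge\theta)$. We call $U$ the \emph{range} of the quantifier. A kernel is \emph{relativized} if all of its quantifiers have this form. The ranges of different quantifiers may overlap in a structure.

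\begin{definition}\label{def:polarized}
A relativized kernel is \emph{polarized} if:
\begin{itemize}
\item[(a)] it does not contain equality;
\item[(b)] each input symbol that is not a range occurs only positively or only negatively; and
\item[(c)] each range symbol occurs only as a range, and only for one of the quantifiers $\forall$, $\exists$.
\end{itemize}
No condition is placed on the color atoms.
\end{definition}

Following~\cite{Chen}, a \emph{replacement} changes individual occurrences of input symbols into input symbols of the same arity, and a kernel is \emph{symbol-loose} if no input symbol occurs in it twice. Every symbol-loose, equality-free, relativized kernel is polarized. A \emph{copy} of a kernel is obtained by a replacement that treats all occurrences of each symbol alike.

\begin{definition}
When $\Psi$ is a set of kernels, $\gen{\Psi}$ denotes the set of all conjunctions of copies of members of $\Psi$.
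\end{definition}

For finite $\Psi$, the problem $\mc[\gen{\Psi}]$ is polynomial-time equivalent to the following one. Given pairs $(\psi_1,\A_1),\ldots,(\psi_m,\A_m)$, where $\psi_j\in\Psi$ and the structures have a common universe, decide whether
\[
\sol_{\psi_1}(\A_1)\cap\cdots\cap\sol_{\psi_m}(\A_m)\neq\emptyset .
\]
In one direction we undo the renamings, and in the other we give the conjuncts disjoint signatures. We use this form of the problem throughout. It is clearly in NP.

\subsection{Constraint satisfaction}

An operation $f:D^p\to D$ \emph{preserves} a relation on $D$ if applying $f$ coordinatewise to any $p$ tuples of the relation gives a tuple of the relation. It is \emph{idempotent} if $f(d,\ldots,d)=d$ for all $d$. It is \emph{cyclic} if $p\geq2$ and
\[
f(d_1,d_2,\ldots,d_p)=f(d_2,\ldots,d_p,d_1)\quad\text{for all }d_1,\ldots,d_p.
\]
A \emph{polymorphism} of a structure $\T$ is an operation preserving all of its relations. The problem $\csp(\T)$ asks whether a given conjunction of atoms is satisfiable in $\T$. We use the following form of the CSP dichotomy theorem.

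\begin{theorem}[\cite{BJK,BK,Bulatov,Zhuk}]\label{thm:csp}
Let $\T$ be a finite structure with a finite signature, and let $p>|T|$ be a prime. Then $\T$ has a cyclic polymorphism if and only if it has one of arity $p$. If it has one, then $\csp(\T)$ is in P. Otherwise, $\csp(\T)$ is NP-complete.
\end{theorem}

The theorem is often stated for cores and idempotent operations. The form above follows by retracting $\T$ onto its core.

\begin{definition}
An operation on $D$ is a \emph{polymorphism of a set $\Psi$ of kernels} if it preserves $\sol_\psi(\A)$ for each $\psi\in\Psi$ and each structure $\A$.
\end{definition}

\begin{example}\label{ex:csp}
Let $\T$ have universe $D$, and let $\psi$ be the conjunction, over the symbols $R$ of $\T$, of
\[
\forall v_1{\in}U\cdots\forall v_k{\in}U\,\bigl(\neg R(v_1,\ldots,v_k)\vee(c(v_1),\ldots,c(v_k))\in R^{\T}\bigr).
\]
Then $\psi$ is polarized, it has the same polymorphisms as $\T$, and $\mc[\gen{\{\psi\}}]$ is equivalent to $\csp(\T)$.
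\end{example}

\begin{example}
Let $D=\mathbb{Z}_2\times\{0,1\}$, and write $c(v)=(s(v),t(v))$. Consider polarized kernels of the forms
\[
\forall x{\in}U\,\forall y{\in}U\,\forall z{\in}U\,\bigl(s(x)+s(y)+s(z)=a\vee\theta(x,y,z)\bigr),
\qquad
\forall x{\in}U\,\bigl(t(x)=0\vee\theta(x)\bigr).
\]
Here $a\in\mathbb{Z}_2$, and $\theta$ has any quantifier structure but refers to colors only through positive occurrences of conditions $t(v)=1$. All such kernels are preserved by the ternary cyclic operation that adds the first components and takes the maximum of the second components.
\end{example}

\begin{example}\label{ex:cancel}
Let $D=\{0,1\}$ and define
\begin{align*}
\alpha&=\forall x{\in}U\,\exists u{\in}V\,(E(x,u)\wedge c(u)=1),\\
\beta&=\forall y{\in}U'\,\exists u{\in}V\,(E'(y,u)\wedge c(u)=0),\\
\gamma&=\forall x{\in}U\,\forall y{\in}U'\,\exists u{\in}V\,(E(x,u)\wedge E'(y,u)).
\end{align*}
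The kernels $\alpha$ and $\beta$ express arbitrary positive and negative clauses, so $\{\alpha,\beta\}$ has no cyclic polymorphism. Yet every operation is a polymorphism of $\gamma\wedge(\alpha\vee\beta)$, because this kernel is equivalent to $\gamma$. Indeed, if some $x\in U$ has only neighbors of color $0$ in $V$, then $\gamma$ gives each $y\in U'$ such a neighbor.
\end{example}

\section{Frames}\label{sect:frames}

In this section, we derive two closure properties of the models of a polarized kernel. Throughout the section, $\psi$ is a polarized kernel and $f$ is an idempotent cyclic polymorphism of $\psi$, of arity $p$.

Replace each input symbol that occurs negatively, including the range of each universal quantifier, by a symbol for its complement. The corresponding conversion of structures takes polynomial time, and we perform it tacitly. After renaming variables apart, bring $\psi$ into prenex form
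\[
Q_1v_1\cdots Q_nv_n\,\mu .
\]
All input atoms now occur positively in the quantifier-free formula $\mu$. We view evaluation as the usual game between a universal player and an existential player.

\begin{definition}
A \emph{frame} is a structure $\F$ whose universe is partitioned into two nonempty parts $F_\forall$ and $F_\exists$. A \emph{colored frame} is a frame together with a coloring. It \emph{satisfies} $\psi$ if $\psi$ is true when each $v_i$ is restricted to $F_{Q_i}$.
\end{definition}

Since both parts are nonempty, it makes no difference here whether the original form or the prenex form of $\psi$ is used.

Let $\G$ be a colored frame, or a colored structure; in the latter case, put $G_\forall=G_\exists=G$. Suppose that $F_\forall,F_\exists$ are disjoint finite sets, and that a map $\pi$ sends $F_\forall$ onto $G_\forall$ and $F_\exists$ onto $G_\exists$. The \emph{pullback} of $\G$ along $\pi$ is the colored frame in which a tuple lies in a relation exactly when its image does, and each element has the color of its image. As $\psi$ has no equality, a pullback of $\G$ satisfies $\psi$ if and only if $\G$ does.

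\begin{lemma}\label{lem:frames}
For each frame $\F$, the set of colorings under which $\F$ satisfies $\psi$ is preserved by $f$.
\end{lemma}

\begin{proof}
We use the original form of $\psi$. Intersect each universal range with $F_\forall$ and each existential range with $F_\exists$, and call the resulting structure $\A$. By condition~(c), this is well defined and does not affect the evaluation of $\psi$ on the frame. In $\A$, each quantifier is confined to its part by its range. Hence the set in question is $\sol_\psi(\A)$.
\end{proof}

Let $\preceq$ be the least reflexive and transitive relation on $D$ such that
\[
d_1\preceq f(d_1,\ldots,d_p)\quad\text{for all }d_1,\ldots,d_p\in D.
\]
As $f$ is cyclic, we have $d_j\preceq f(d_1,\ldots,d_p)$ for every $j$. The first closure property says that existential elements may be recolored upward in this preorder.

\begin{lemma}\label{lem:recolor}
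Suppose that a colored frame $(\F,c)$ satisfies $\psi$, that $b\in F_\exists$, and that $c(b)\preceq d$. Then $\psi$ is still satisfied after the color of $b$ is changed to $d$.
\end{lemma}

\begin{proof}
It suffices to treat the case $d=f(d_1,\ldots,d_p)$ with $d_1=c(b)$. Let $\F'$ be the frame obtained by pulling back along the map that has $p$ preimages $b_1,\ldots,b_p$ of $b$ and is otherwise the identity. For $1\leq j\leq p$, define a coloring $c_j$ of $\F'$ by $c_j(b_i)=d_{i+j}$, with indices taken modulo $p$, and let $c_j$ agree with $c$ elsewhere.

Under each $c_j$, one of the $b_i$ has color $d_1$. The existential player can use this element in place of $b$, and the universal player has no new moves. So each $c_j$ satisfies $\psi$ on $\F'$, and by Lemma~\ref{lem:frames} so does $f(c_1,\ldots,c_p)$. This coloring gives every $b_i$ the color $d$, by cyclicity. It agrees with $c$ elsewhere, by idempotence. It is thus a pullback of the recolored frame $\F$, which therefore satisfies $\psi$.
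\end{proof}

The second closure property combines $p$ colored frames that need have nothing in common. We use a blank symbol $*$ that belongs to no frame.

\begin{definition}\label{def:product}
Let $\G_1,\ldots,\G_p$ be colored frames. Their \emph{product} $\PP=\G_1\otimes\cdots\otimes\G_p$ has the parts
\[
P_\forall=(G_1)_\forall\times\cdots\times(G_p)_\forall,
\qquad
P_\exists=(G_1)_\exists\sqcup\cdots\sqcup(G_p)_\exists .
\]
Define $\pi_j:P\cup\{*\}\to G_j\cup\{*\}$ to be the $j$th projection on $P_\forall$, the identity on the summand $(G_j)_\exists$, and $*$ everywhere else.
\begin{itemize}
\item A tuple $\bar x$ lies in $R^{\PP}$ if $\pi_j(\bar x)\in R^{\G_j}$ for at least one $j$.
\item An element $(x_1,\ldots,x_p)$ of $P_\forall$ has the color $f(d_1,\ldots,d_p)$, where $d_j$ is the color of $x_j$.
\item An element of $P_\exists$ keeps its color.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:product}
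If each of $\G_1,\ldots,\G_p$ satisfies $\psi$, then so does their product.
\end{lemma}

\begin{proof}
On the frame underlying the product $\PP$, let $c_j$ give each $x\in P_\forall$ the color of $\pi_j(x)$, and give each element of $P_\exists$ its own color.

We claim that $c_j$ satisfies $\psi$. The existential player applies $\pi_j$ to the moves of her opponent and follows her winning strategy on $\G_j$, playing in the summand $(G_j)_\exists$. The resulting play has the same colors as its projection. Every input atom true in the projection is true in the play. As $\mu$ is positive in the input atoms, she wins.

By Lemma~\ref{lem:frames}, the coloring $f(c_1,\ldots,c_p)$ satisfies $\psi$. This is the coloring of the product: on $P_\forall$ by definition, and on $P_\exists$ by idempotence.
\end{proof}

\section{Certificates}\label{sect:certificates}

In this section, we prove the algorithmic half of the classification.

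\begin{theorem}\label{thm:algorithm}
Let $\Psi$ be a finite set of polarized kernels that has a cyclic polymorphism. There is a finite structure $\T$ with a cyclic polymorphism such that $\mc[\gen{\Psi}]$ reduces to $\csp(\T)$ in polynomial time.
\end{theorem}

Until the proof of this theorem, we keep the kernel $\psi$ and the idempotent operation $f$ of Section~\ref{sect:frames}. Let $\mathcal{I}$ be the set of input atoms of $\mu$.

A \emph{position of level $k$} in a colored frame $\G$, where $0\leq k\leq n$, is a tuple $a=(a_1,\ldots,a_k)$ with $a_i\in G_\forall$ when $Q_i=\forall$, and $a_i\in G_\exists\cup\{*\}$ when $Q_i=\exists$. Thus existential moves may be left blank. Blanks are needed because an existential move in a product is made in only one factor. We declare the color of $*$ to be $*$, and an input atom to be false when one of its variables is blank.

\begin{definition}
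The \emph{type} $\tp^{\G}(a)$ of a position is defined by downward induction on its level.
\begin{itemize}
\item At level $n$, it is the pair $(e,J)$, where $e\in(D\cup\{*\})^n$ lists the colors of the entries of $a$, and $J\subseteq\mathcal{I}$ is the set of atoms true at $a$.
\item At level $k<n$, it is the set of the types of all positions of level $k+1$ that extend $a$.
\end{itemize}
Let $\Theta_k$ be the set of types of level $k$ that occur in colored frames. A type in $\Theta_0$ is \emph{winning} if it is the type of the empty position in some colored frame satisfying $\psi$.
\end{definition}

Each $\Theta_k$ is finite, with size bounded in terms of $\psi$ and $D$. Every position can be extended to level $n$, so its type determines the colors of its entries. When $Q_k=\exists$, we call a type in $\Theta_k$ \emph{blank} if its $k$th color is $*$.

We define five kinds of relation, which will serve as the local checks.
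\begin{itemize}
\item For $C\subseteq\Theta_0$: $\mathsf{Root}(C)$ holds if $C$ contains a winning type.
\item For $Q_k=\forall$, $C\subseteq\Theta_{k-1}$ and $C'\subseteq\Theta_k$: $\mathsf{All}_k(C,C')$ holds if $\tau\cap C'\neq\emptyset$ for each $\tau\in C$.
\item For $Q_k=\exists$, $C\subseteq\Theta_{k-1}$ and $Z\subseteq\Theta_k$: $\mathsf{Down}_k(C,Z)$ holds if $\tau\subseteq Z$ for each $\tau\in C$.
\item For $Q_k=\exists$ and $Z,Z',Z''\subseteq\Theta_k$: $\mathsf{Split}_k(Z,Z',Z'')$ holds if $Z\subseteq Z'\cup Z''$ and each blank type in $Z$ lies in $Z'\cap Z''$.
\item For $I\subseteq\mathcal{I}$, $C\subseteq\Theta_n$ and $d_1,\ldots,d_n\in D$: $\mathsf{Leaf}_I(C,d_1,\ldots,d_n)$ holds if each $(e,J)\in C$ satisfies
\[
J\subseteq I,\qquad e_i=d_i\ \text{ when }Q_i=\forall,\qquad e_i=*\text{ or }e_i\preceq d_i\ \text{ when }Q_i=\exists .
\]
\end{itemize}

Let $\A$ be a structure with universe $\{b_1,\ldots,b_m\}$. Its \emph{certificate system} has a variable $x_b$ for each $b\in A$, and a variable $C_h$ for each $h\in A^k$ with $0\leq k\leq n$. It has the following constraints.
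\begin{enumerate}
\item $\mathsf{Root}(C_\varepsilon)$, where $\varepsilon$ is the empty tuple.
\item $\mathsf{All}_k(C_h,C_{hb})$, whenever $Q_k=\forall$, $h\in A^{k-1}$ and $b\in A$.
\item Whenever $Q_k=\exists$ and $h\in A^{k-1}$, the constraints
\[
\mathsf{Down}_k(C_h,Z_{h,1}),\qquad
\mathsf{Split}_k(Z_{h,i},\,C_{hb_i},\,Z_{h,i+1})\quad(1\leq i<m).
\]
Here $Z_{h,1},\ldots,Z_{h,m-1}$ are further variables, and $Z_{h,m}$ stands for $C_{hb_m}$.
\item $\mathsf{Leaf}_{I(h)}(C_h,x_{h_1},\ldots,x_{h_n})$ for each $h\in A^n$, where $I(h)\subseteq\mathcal{I}$ is the set of atoms true in $\A$ at $h$.
\end{enumerate}
For fixed $\psi$, the system can be written down in polynomial time.

\begin{lemma}\label{lem:correct}
A coloring $c$ lies in $\sol_\psi(\A)$ if and only if the assignment $x_b\mapsto c(b)$ extends to a solution of the certificate system of $\A$.
\end{lemma}

\begin{proof}
$(\Rightarrow)$: Let $\F$ be the pullback of $(\A,c)$ in which each part is a copy of $A$. It satisfies $\psi$. Regard each $h\in A^k$ as a position of $\F$. Let $S_h$ be the set of positions obtained from $h$ by blanking zero or more existential entries, and put
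\[
C_h=\{\tp^{\F}(a)\mid a\in S_h\},\qquad Z_{h,i}=C_{hb_i}\cup\cdots\cup C_{hb_m}.
\]
Constraint (1) holds since $\F$ satisfies $\psi$. If $a\in S_h$, then $\tp^{\F}(ab)$ belongs both to $\tp^{\F}(a)$ and to $C_{hb}$; this gives (2). When $Q_k=\exists$, the blank types in $C_{hb}$ are exactly the types $\tp^{\F}(a{*})$ with $a\in S_h$, whatever $b$ is. Together with the previous observation, this gives (3). Blanking an entry makes no atom true and changes no other color, which gives (4).

$(\Leftarrow)$: Fix a solution extending $x_b\mapsto c(b)$. By (1), there is a colored frame $\G$ satisfying $\psi$ with $\tp^{\G}(\varepsilon)\in C_\varepsilon$. Define a colored frame $\F$ by
\[
F_\forall=A,\qquad F_\exists=\{(b,d)\mid b\in A,\ d\preceq c(b)\}.
\]
Its relations are pulled back from $\A$ along the natural map to $A$. An element $b$ of $F_\forall$ has color $c(b)$, and an element $(b,d)$ of $F_\exists$ has color $d$.

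We give a winning strategy for the existential player on $\F$. After $k$ moves, she maintains a tuple $h\in A^k$ and a blank-free position $a$ of $\G$ that follows her winning strategy on $\G$, such that
\[
\tp^{\G}(a)\in C_h .
\]
\begin{itemize}
\item Suppose that her opponent plays $b$. By (2), there is $y\in G_\forall$ with $\tp^{\G}(ay)\in C_{hb}$. She extends $a$ by $y$ and $h$ by $b$.
\item Suppose that it is her move. Her strategy on $\G$ supplies some $y\in G_\exists$, of color $d$ say. The $\mathsf{Down}$ constraint puts $\tp^{\G}(ay)$ in $Z_{h,1}$, and the $\mathsf{Split}$ constraints then put it in $C_{hb}$ for some $b\in A$. She extends $a$ by $y$ and $h$ by $b$, and plays $(b,d)$.
\end{itemize}
This process for $a$ and $h$ can always be continued to level $n$. There, constraint (4) shows that $d\preceq c(b)$ for each of her moves $(b,d)$, so these moves are legal. It also shows that the play on $\F$ has the same colors as $a$, and that each input atom true at $a$ is true in that play. Since $a$ satisfies $\mu$, so does the play.

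Hence $\F$ satisfies $\psi$. By Lemma~\ref{lem:recolor}, we may recolor the elements $(b,d)$ with $c(b)$, one at a time. The result is a pullback of $(\A,c)$, so $(\A,c)\models\psi$.
\end{proof}

We now lift $f$ to the entries of certificates. For $C_1,\ldots,C_p\subseteq\Theta_k$, let $\hat f(C_1,\ldots,C_p)$ consist of all types $\tp^{\PP}(a)$ such that $\PP=\G_1\otimes\cdots\otimes\G_p$ is a product of colored frames, $a$ is a position of level $k$ in $\PP$, and
\[
\tp^{\G_j}(\pi_j(a))\in C_j\quad\text{for each } j .
\]
We say that $\PP$ and $a$ \emph{witness} the membership. Note that $\pi_j(a)$ is indeed a position of $\G_j$.

\begin{lemma}\label{lem:lift}
The operation $\hat f$ is cyclic at each level. Each of the five kinds of relation is preserved by applying $\hat f$ to sets of types and $f$ to colors.
\end{lemma}

\begin{proof}
Rotating coordinates is an isomorphism from $\G_1\otimes\G_2\otimes\cdots\otimes\G_p$ to $\G_2\otimes\cdots\otimes\G_p\otimes\G_1$; it respects colors because $f$ is cyclic. So $\hat f$ is cyclic.

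For preservation, take $p$ tuples of the relation, indexed by $j$. We abbreviate $\hat f(C_1,\ldots,C_p)$ to $\hat C$, and similarly for the other arguments.

$\mathsf{Root}$: For each $j$, choose $\G_j$ satisfying $\psi$ whose empty position has its type in $C_j$. The type of the empty position of the product lies in $\hat C$. It is winning by Lemma~\ref{lem:product}.

$\mathsf{All}_k$: Let $\PP$ and $a$ witness $\tau\in\hat C$. For each $j$, the type of $\pi_j(a)$ meets $C'_j$, so there is $y_j\in(G_j)_\forall$ with $\tp^{\G_j}(\pi_j(a)y_j)\in C'_j$. For $y=(y_1,\ldots,y_p)$, the type $\tp^{\PP}(ay)$ lies in $\tau\cap\hat C'$.

$\mathsf{Down}_k$: Let $\PP$ and $a$ witness $\tau\in\hat C$. Each member of $\tau$ has the form $\tp^{\PP}(ay)$ with $y\in P_\exists\cup\{*\}$. For each $j$, the type of $\pi_j(ay)$ is a member of the type of $\pi_j(a)$, and hence lies in $Z_j$. Thus $\tp^{\PP}(ay)\in\hat Z$.

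$\mathsf{Split}_k$: Let $\PP$ and $a$ witness $\tau\in\hat Z$, and let $\tau_j\in Z_j$ be the type of $\pi_j(a)$. If $a_k=*$, then every $\tau_j$ is blank and lies in $Z'_j\cap Z''_j$. So $\tau\in\hat Z'\cap\hat Z''$. Otherwise $\tau$ is not blank, and $a_k$ lies in exactly one summand $(G_\ell)_\exists$. For $j\neq\ell$, the type $\tau_j$ is blank and lies in $Z'_j\cap Z''_j$. The remaining type $\tau_\ell$ lies in $Z'_\ell$ or in $Z''_\ell$, and accordingly $\tau$ lies in $\hat Z'$ or in $\hat Z''$.

$\mathsf{Leaf}_I$: Let the given tuples be $(C_j,d^j_1,\ldots,d^j_n)$, and let $\PP$ and $a$ witness $(e,J)\in\hat C$. An atom in $J$ is true at some $\pi_j(a)$, and so lies in $I$. If $Q_i=\forall$, then $\pi_j(a_i)$ has color $d^j_i$ for each $j$, so $e_i=f(d^1_i,\ldots,d^p_i)$. If $Q_i=\exists$ and $a_i\neq*$, then $a_i$ lies in some $(G_\ell)_\exists$, and
\[
e_i\preceq d^\ell_i\preceq f(d^1_i,\ldots,d^p_i).\qedhere
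\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithm}]
We first obtain idempotence by the usual passage to a core. Polymorphisms of $\Psi$ are closed under composition. Let $g$ be a cyclic one, and let $r$ be a unary one whose image $D'$ is as small as possible. After replacing $r$ by a power, we may assume that $r$ is the identity on $D'$. By minimality, the map $u(d)=r(g(d,\ldots,d))$ permutes $D'$; let $q$ be the order of this permutation. The restriction $f$ of $u^{q-1}\circ r\circ g$ to $D'$ is then cyclic and idempotent, and it preserves the sets of $D'$-valued solutions. Composing a common solution with $r$ gives a $D'$-valued one. So we may replace $D$ by $D'$, treating color atoms for the discarded colors as false.

Carry out the constructions of this section with this $f$, for each $\psi\in\Psi$. The universe of $\T$ is the disjoint union of the following \emph{sorts}: the set $D$, the power set of $\Theta_k$ for each $\psi$ and each level $k$, and a singleton $\{\bot\}$. Its relations are the finitely many relations defined above.

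Define a $p$-ary operation on $\T$ as follows. It acts as $f$ when all arguments lie in $D$, and as $\hat f$ when all arguments lie in the same power set. In every other case it returns $\bot$. By Lemma~\ref{lem:lift}, this is a cyclic polymorphism of $\T$.

Given pairs $(\psi_j,\A_j)$ on a common universe, form the union of their certificate systems, sharing the variables $x_b$ and keeping all other variables apart. By Lemma~\ref{lem:correct}, this instance of $\csp(\T)$ is satisfiable exactly when the pairs have a common solution.
\end{proof}

\section{Polarized queries}\label{sect:main}

In this section, we present the main theorem and two corollaries. The proof of the theorem refers forward to Section~\ref{sect:hardness} for hardness.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\Psi$ be a finite set of polarized kernels. If $\Psi$ has a cyclic polymorphism, then $\mc[\gen{\Psi}]$ is in P. Otherwise, $\mc[\gen{\Psi}]$ is NP-complete.
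\end{theorem}

\begin{proof}
The first claim follows from Theorems~\ref{thm:algorithm} and~\ref{thm:csp}. The second is Theorem~\ref{thm:hardness}.
\end{proof}

For a single set variable, that is, for $D=\{0,1\}$, Post's description of the Boolean clones turns the criterion into Schaefer's list~\cite{Schaefer}. The set $\Psi$ must be preserved by a constant, by conjunction, by disjunction, by majority, or by minority.

The first corollary places no condition on the signs or the ranges occurring in the generators.

\begin{corollary}\label{cor:replacement}
Let $\Phi$ be the closure, under replacement and conjunction, of a finite set of equality-free relativized kernels. If $\Phi$ has a cyclic polymorphism, then $\mc[\Phi]$ is in P; otherwise, it is NP-complete. There is an algorithm that, given $D$ and the generators, decides whether $\Phi$ has a cyclic polymorphism.
\end{corollary}

\begin{proof}
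Make each generator symbol-loose by a replacement, and call the resulting set $\Psi$. Its members are polarized, we have $\Phi=\gen{\Psi}$, and $\Phi$ and $\Psi$ have the same polymorphisms. So Theorem~\ref{thm:main} applies.

For decidability, Lemma~\ref{lem:finite} below allows us to consider only operations of one prime arity $p>|D|$. It thus suffices to show that if a $p$-ary operation $g$ fails to preserve some $\sol_\psi(\A)$ with $\psi\in\Psi$, then it fails on a structure of computably bounded size.

Let $c_1,\ldots,c_p$ be solutions on $\A$ such that $c_0=g(c_1,\ldots,c_p)$ is not a solution. In the game for the prenex form of $\psi$, fix winning strategies of the existential player for $c_1,\ldots,c_p$, and one of the universal player for $c_0$. Take these strategies to be defined on all partial plays. Define nonempty sets $S_1,\ldots,S_n\subseteq A$ in order, letting $S_i$ consist of the $i$th moves that the strategies prescribe after the plays in $S_1\times\cdots\times S_{i-1}$. Then $|S_i|\leq p\,|S_1|\cdots|S_{i-1}|$, and all $p+1$ strategies remain winning when each $v_i$ is restricted to $S_i$.

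The range symbol of $v_i$ occurs nowhere else in $\psi$, so we can impose this restriction by intersecting that range with $S_i$. After doing so for each $i$, the substructure induced on $S_1\cup\cdots\cup S_n$ is the required counterexample.
\end{proof}

The second corollary concerns individual sentences. Call a kernel \emph{componentwise} if it holds on a disjoint union of two colored structures exactly when it holds on both. For example, $\forall x{\in}U\,\theta$ is componentwise whenever each quantifier in $\theta$ has one of the forms
\[
\exists y{\in}V\,(E(z,y)\wedge\cdots),\qquad\forall y{\in}U'\,(\neg E'(z,y)\vee\cdots),
\]
with $z$ a previously quantified variable. The kernels of Example~\ref{ex:csp} are componentwise as well. With fresh symbols $W$ and $S$, define
\[
\mathsf{same}=\forall x{\in}W\,\forall y{\in}W\,\Bigl(\neg S(x,y)\vee\bigvee_{d\in D}(c(x)=d\wedge c(y)=d)\Bigr).
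\]

\begin{corollary}\label{cor:single}
Let $\psi$ be a componentwise polarized kernel. The problem defined by the single sentence $\exists c\,(\psi\wedge\mathsf{same})$ is in P if $\psi$ has a cyclic polymorphism, and is NP-complete otherwise.
\end{corollary}

\begin{proof}
The kernel $\mathsf{same}$ is polarized and is preserved by all operations. So the first claim follows from Theorem~\ref{thm:main} applied to $\{\psi,\mathsf{same}\}$.

For the second claim, we reduce from $\mc[\gen{\{\psi\}}]$. Given structures on a common universe, take their disjoint union. Let $W$ contain every element, and let $S$ relate all copies of the same original element. The solutions of $\psi\wedge\mathsf{same}$ on this structure correspond exactly to the common solutions on the given ones.
\end{proof}

\section{Hardness}\label{sect:hardness}

In this section, we show that the absence of a cyclic polymorphism implies NP-completeness. A \emph{sample} of $\Psi$ is a structure with universe $D$ that has finitely many relations, each of the form $\sol_\psi(\A)$ with $\psi\in\Psi$.

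\begin{lemma}\label{lem:finite}
Let $p>|D|$ be a prime. If $\Psi$ has no cyclic polymorphism of arity $p$, then some sample of $\Psi$ has no cyclic polymorphism of any arity, and hence neither does $\Psi$.
\end{lemma}

\begin{proof}
There are finitely many cyclic operations of arity $p$ on $D$. For each of them, choose a relation $\sol_\psi(\A)$ that it does not preserve. Apply Theorem~\ref{thm:csp} to the sample formed by these relations.
\end{proof}

\begin{theorem}\label{thm:hardness}
If a finite set $\Psi$ of relativized kernels has no cyclic polymorphism, then $\mc[\gen{\Psi}]$ is NP-complete.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:finite} and Theorem~\ref{thm:csp}, there is a sample $\T$ such that $\csp(\T)$ is NP-complete.

We may restrict to instances in which no constraint repeats a variable. To see this, let $k$ be the largest arity in $\T$. Replace each variable by $k|D|$ copies, and impose each constraint on all tuples of pairwise distinct copies of its variables. A solution of the old instance gives one of the new instance. Conversely, in a solution of the new instance, each old variable has $k$ copies with a common value, and these values solve the old instance.

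Take such an instance, with variable set $X$. A constraint with relation $\sol_\psi(\A)$ is given by an injection $A\to X$. Transport the relations of $\A$ along this injection to obtain a structure $\A'$ with universe $X$. The elements outside the image lie in no range. As $\psi$ is relativized, a coloring of $X$ lies in $\sol_\psi(\A')$ exactly when it satisfies the constraint. The pairs $(\psi,\A')$, one for each constraint, form an equivalent instance of $\mc[\gen{\Psi}]$.
\end{proof}

\section{Discussion: The Role of the Hypotheses}\label{sect:discussion}

Feder and Vardi~\cite{FV} showed that dropping any one of their conditions on MMSNP yields a class with no dichotomy, unless $\mathrm{P}=\mathrm{NP}$. We prove an analogue for the conditions of Definition~\ref{def:polarized}, adapting their device of pairing a relation with a claimed complement. Recall that UP is the class of languages accepted by nondeterministic polynomial-time machines having at most one accepting computation on each input.

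\begin{theorem}\label{thm:sharp}
Assume that $\mathrm{P}\neq\mathrm{UP}\neq\mathrm{NP}$. For each of the conditions (a), (b), (c), there is a relativized kernel $\psi$ satisfying the other two such that $\mc[\gen{\{\psi\}}]$ is neither in P nor NP-hard under many-one reductions.
\end{theorem}

\begin{proof}
Take $L\in\mathrm{UP}\setminus\mathrm{P}$ and an unambiguous polynomial-time one-tape machine for it. Let $\chi$ be an equality-free, unrelativized kernel that says the following.
\begin{itemize}
\item Two input relations are linear preorders. Their classes are called rows and columns, and each row meets each column in a nonempty set, called a cell.
\item The unary input relations and the colors are constant on each cell. The unary input relations spell out, on the first row, a word followed by blank symbols.
\item The colors form the tableau of an accepting computation on that word, with the final configuration repeated in any remaining rows.
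\end{itemize}
Then $\chi$ has at most one solution on each structure. From a word $w$, we can compute in polynomial time a structure $\A_w$ on which $\chi$ has a solution if and only if $w\in L$.

\emph{Dropping (c).} Obtain $\chi^+$ from $\chi$ by changing each negated input atom $\neg R(\bar x)$ into $\bar R(\bar x)$, where $\bar R$ is a new symbol. Let $\psi_c$ be the result of relativizing every quantifier in
\[
\bigwedge_R\forall\bar x\,(R(\bar x)\vee\bar R(\bar x))\ \wedge\ \Bigl(\bigvee_R\exists\bar x\,(R(\bar x)\wedge\bar R(\bar x))\ \vee\ \chi^+\Bigr)
\]
to a new symbol $U$. If each $\bar R$ is the complement of $R$ on $U$, then $\psi_c$ says that $\chi$ holds on $U$. Otherwise its truth does not depend on the coloring.

\emph{Dropping (a).} Let $\psi'_c$ be $\psi_c$ with the range of each existential quantifier changed to a new symbol $V$, and put
\[
\psi_a=(\forall x{\in}U\,\exists y{\in}V\ x=y)\ \wedge\ \bigl((\exists y{\in}V\,\forall x{\in}U\ x\neq y)\vee\psi'_c\bigr).
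\]
If $U=V$, this agrees with $\psi_c$. Otherwise its truth does not depend on the coloring.

\emph{Dropping (b).} Let $K$ be a new binary symbol. Obtain $\chi^\circ$ from $\chi$ by relativizing the universal quantifiers to $U$, and by changing each $\exists x\,\theta$ into $\exists y{\in}V\,\forall x{\in}U\,(\neg K(x,y)\vee\theta)$ with $y$ fresh. Put
\[
\psi_b=(\exists y{\in}V\,\forall x{\in}U\,\neg K(x,y))\ \vee\ \chi^\circ .
\]
If the first disjunct fails, then $\chi^\circ$ implies that $\chi$ holds on $U$. If $U=V$ and $K$ is the equality relation, then $\psi_b$ says exactly that $\chi$ holds on $U$.

Let $\psi$ be any of these three kernels. Expanding $\A_w$ in the evident way reduces $L$ to $\mc[\gen{\{\psi\}}]$, so this problem is not in P.

The truth of $\psi$ does not depend on colors outside $U$. Moreover, there is a polynomial-time test on structures such that every coloring is a solution if the test succeeds, and at most one coloring of $U$ gives a solution if it fails. Given an instance of $\mc[\gen{\{\psi\}}]$, discard the conjuncts that pass the test. Guess colors on the union of the sets $U$ of the remaining conjuncts, and verify those conjuncts. At most one guess succeeds, so the problem is in UP. As UP is closed under many-one reductions, the problem is not NP-hard.
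\end{proof}

Closure under conjunction plays a different role. Without it, one meets problems whose complexity is not explained by polymorphisms. Neither of the following two polarized kernels has a cyclic polymorphism.

First, take two colors and the kernel $\forall x{\in}U\,\exists y{\in}V\,(E(x,y)\wedge c(x)\neq c(y))$. On a strongly connected digraph where $U$ and $V$ contain all vertices, it has a solution exactly when there is a directed cycle of even length. This can be decided in polynomial time, but only by a deep theorem~\cite{RST,McCuaig}. The kernel is componentwise, so adding the conjunct $\mathsf{same}$ makes its problem NP-complete.

Second, take the kernel $\alpha\wedge\beta\wedge\gamma$ built from Example~\ref{ex:cancel}, which is not componentwise. It has a solution exactly when two given set families are cross-intersecting but not dual to each other. This can be decided in quasi-polynomial time~\cite{FK}, and we know of no polynomial-time algorithm. A dichotomy for all individual polarized sentences would have to settle this problem.

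We close with two questions. Does Theorem~\ref{thm:main} have an analogue for second-order variables of higher arity? And which infinitely generated sets of polarized kernels are fixed-parameter tractable? An answer to the second question would have to combine the algebraic criterion of this article with a structural measure such as the thickness of~\cite{Chen}.

\end{document}
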